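# Fair Policies without Lotteries under Bipartite Network Interference: The Price of Indivisibility under Pollution Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair policy learners for air pollution assign a treatment probability to each of $J$ power plants. A scrubber, however, is either built or not, and each one affects many communities. For a general bipartite interference map, every installation plan can miss some community's promised exposure by the equivalent of order $\sqrt J$ plants. We show that the laws of transport give a much smaller bound. Consider a linear Markov transport model that conserves air, has a dilution bound decaying at most polynomially, and delivers most of its dose around one plume age. Let $\delta$ be the resulting bound on one plant's contribution, $R$ the number of weather scenarios averaged, and $V$ the plume volume in grid cells. Every randomized policy can be replaced by a plan that costs no more and changes every community's exposure by $O(\delta\sqrt{\min\{R,\log eV\}})$. This order is optimal for the class. It does not depend on the number of plants or communities, and it covers grid advection–diffusion with divergence-free winds of any strength. Fairness guarantees therefore transfer to an actual plan, for all subgroups and all Lipschitz outcome models at once. The proof establishes existence and does not give an efficient algorithm.

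*Keywords: Causal Inference; Interference; Fairness; Pareto Optimality; Discrepancy; Air Pollution*

## 1 Introduction

### 1.1 Motivation

Fine particulate matter from coal-fired power plants has been linked to several hundred thousand deaths in the United States (Henneman et al., 2023). Scrubbers remove most of the responsible emissions, but they are expensive, and their placement decides which communities are protected. Treatment is applied to plants while outcomes occur in communities downwind. This structure is called *bipartite network interference* (BNI; Zigler and Papadogeorgou, 2021).

Kim et al. (2026) asked how to make such policies both cost-effective and equitable. They identified non-separability as the central difficulty: no plant can be treated for one subgroup alone. Their method selects treatment probabilities that minimize disparity on the Pareto frontier.

Their criterion has three limits. It concerns expected welfare over a lottery, although residents live for decades with a single draw. It protects two groups chosen in advance. It also takes health to be linear in exposure.

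A single plan that reproduced the promised exposure *in every community* would deliver the promised welfare for every grouping and every exposure–response curve. This leads to our question: *how closely can an actual installation plan match a fractional policy in all communities at once?*

### 1.2 Related Work

Policy learning under BNI was developed by Kim et al. (2024) and extended to fairness by Kim et al. (2026). Both compute the interference map from an atmospheric model (Henneman et al., 2019). Their theory does not use the transport equations behind the map.

The gap between fractional and indivisible allocations is classical in economics. The Shapley–Folkman argument suffices for two groups with linear welfare, but its loss grows with the number of constraints (Starr, 1969). Budish et al. (2013) implement lotteries under nested families of constraints, which overlapping plumes do not form. Fain et al. (2018) give approximate group fairness for general indivisible public goods.

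Mathematically, this is a discrepancy problem (Spencer, 1985; Lovász et al., 1986). For square matrices with entries bounded by $\delta$, the worst-case error has order $\delta\sqrt J$. Two stronger tools are available.

- Splitting each trajectory in time factorizes a transport map. The theorem of Banaszczyk (1998), used as in Matoušek et al. (2020), then gives $\delta\sqrt{\log n}$ for $n$ communities. This route is algorithmic (Bansal et al., 2018).
- The Komlós conjecture was recently proved by Guo et al. (2026), building on Smirnov and Vershynin (2026), and the proof was simplified by Karingula and Lovett (2026). It bounds the error by the largest Euclidean column norm, which here can have order $\delta\sqrt V$.

The closest bounds for a diffusion kernel concern the Gaussian kernel, which describes still air at one plume age. Tai (2022) proved that it has bounded discrepancy in fixed dimension. Bozzai and Rothvoss (2023) treated other radial positive definite kernels by chaining. Those arguments use symmetry and spatial regularity, and an arbitrary wind destroys both.

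### 1.3 Contribution and Organization

We determine the order of the worst-case implementation error for transport models with conservation, regular dilution and one dominant plume age (Theorem 2). For steady winds it is a constant times the single-plant bound $\delta$. Averaging over $R$ weather scenarios costs a factor $\sqrt{\min\{R,\log eV\}}$, which is unavoidable within the class. No geometry, smoothness or reversibility is assumed.

The main new ingredient is Lemma 2. It constructs a random field that is insensitive to any one plant and that, after transport, is bounded in all cells simultaneously. The passage from such a field to an assignment is due to Guo et al. (2026) and Karingula and Lovett (2026).

Section 2 gives the setup and Section 3 the results. Section 4 verifies the assumptions for advection–diffusion, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Setup

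There are $J$ plants and $n$ communities. Let $\mathbf H\in\mathbb R_+^{n\times J}$ be the interference map and put $B=\mathbf H/J$, with columns $B_j$. A *plan* is a vector $a\in\{0,1\}^J$ and a *policy* is a vector $\pi\in[0,1]^J$. The exposure mapping $\bar a_i=(Ba)_i$ measures the pollution that community $i$ is spared. Given costs $c_j\ge0$ and a budget $C\ge0$, a policy is *feasible* if $c^\top\pi\le C$.

A matrix is *doubly substochastic* if it is nonnegative and its row and column sums are at most one. Such a matrix has Euclidean operator norm at most one. We write $\lesssim$ for inequality up to a constant whose dependence is stated.

### 2.1 Transport Assumptions

Divide the atmosphere into a finite set $\Omega$ of cells with equal air mass. Exposure is averaged over weather scenarios $r\in[R]$ with probabilities $\omega_r$. A steady wind needs only $R=1$. An annual average under changing winds has one scenario for each recording time.

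Count time backward from the moment of recording. For $0\le s<t$, let $P^r_{s,t}(x,y)$ be the share of the material in cell $y$ at lag $t$ that is in cell $x$ at lag $s$. The model has three further inputs:

- The emissions that scrubber $j$ would remove form a vector $q^r_j(t)\in\mathbb R_+^\Omega$, in units for which $\|q_j^r(t)\|_1\le1$.
- The age profile $w(t)\ge0$ converts emissions of age $t$ into particulate matter.
- The nonnegative matrix $\Lambda\in\mathbb R^{n\times\Omega}$, with unit row sums, averages cells into communities.

All functions of time are measurable. The interference map is
$$
B_j=\Lambda\sum_{r=1}^R\omega_r\int_0^\infty w(t)\,P^r_{0,t}\,q^r_j(t)\,dt. \tag{1}
$$

**(Tr1)** *Conservative Markov transport.* Each $P^r_{s,t}$ is doubly substochastic, and $P^r_{s,t}P^r_{t,u}=P^r_{s,u}$.

**(Tr2)** *Regular dilution.* The entries of $P^r_{s,t}$ are at most $\kappa(t-s)$. Here $\kappa:(0,\infty)\to(0,1]$ is nonincreasing and $t^\gamma\kappa(t)$ is nondecreasing, for some $\gamma\ge0$. The *single-plant bound*
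$$
\delta=\int_0^\infty w(t)\kappa(t)\,dt
$$
is positive and finite.

**(Tr3)** *One dominant age.* For some $\tau,\beta,M>0$ and all $t>0$,
$$
t\,w(t)\kappa(t)\le M\delta\,\min\{t/\tau,\ \tau/t\}^{\beta}.
$$
We call $V=1/\kappa(\tau)$ the *plume volume*.

In (Tr1), the column sums say that transport creates no pollutant. The row sums express conservation of air, so that mixing cannot raise the largest concentration. Assumption (Tr3) is not needed for Theorem 1.

**Remark 2.1.** Every entry of $B$ is at most $\delta$. Since $\delta$ is a worst case over locations, it can exceed the largest entry of a particular map, for example under strong winds. All our errors are measured against $\delta$.

### 2.2 Modeling Assumptions

Let $\mu_i(\bar a)$ be the mean potential outcome of community $i$, with smaller values preferred.

**(M1)** *Lipschitz response.* Each $\mu_i$ is $L$-Lipschitz.

The functions $\mu_i$ may be nonlinear, unknown and unrelated across communities. Assumption (M1) is used only in Theorem 3.

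## 3 Fair Policy Implementation under BNI

**Definition 3.1 (Welfare Function).** For a nonempty subgroup $G\subseteq[n]$,
$$
W_G(\pi)=\frac1{|G|}\sum_{i\in G}\big\{\mu_i((B\pi)_i)-\mu_i(0)\big\}.
$$

For a plan, this is the welfare delivered by building it. For a fractional policy, it is the welfare at the promised exposures. When the $\mu_i$ are affine, as in Kim et al. (2026), it is also the expected welfare of any lottery with marginals $\pi$.

**Definition 3.2 (Implementation Gap).** $\mathrm{Gap}(B)$ is the smallest $D$ such that every policy $\pi$ admits a random plan $A$ with
$$
\mathbb EA=\pi\qquad\text{and}\qquad\|B(A-\pi)\|_\infty\le D\ \text{ in every draw}.
$$

Bounded entries do not make the gap small. Let $\mathsf H$ be a $J\times J$ Hadamard matrix whose first row is $\mathbf 1^\top$, and put $B=\delta(\mathbf 1\mathbf 1^\top+\mathsf H)/2$. For any plan, $z=a-\frac12\mathbf 1$ satisfies $\|\mathsf Hz\|_\infty\ge\sqrt J/2$ and $\delta\mathsf Hz=2Bz-(Bz)_1\mathbf 1$. Hence $\|Bz\|_\infty\ge\delta\sqrt J/6$. Independent randomization has error of this order even when all entries of $B$ equal $\delta$.

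### 3.1 Theoretical Results

Call a random vector in $\mathbb R^d$ *admissible* if it has a positive, even, $C^1$ density $f$ whose Fisher information satisfies
$$
\int\frac{\langle\nabla f,y\rangle^2}{f}\le2\|y\|_2^2\qquad\text{for all }y.
$$
Independent admissible vectors are jointly admissible, because their scores are independent and centered.

**Lemma 1 (Balancing Criterion).** *Let $Z$ be admissible, and let $\mathcal K$ be a closed symmetric convex set with $\mathbb P(Z\in\mathcal K)\ge0.99$. For any $y_1,\dots,y_J$ of Euclidean norm at most one, there are signs $\epsilon_j\in\{\pm1\}$ with $\sum_j\epsilon_jy_j\in18\mathcal K$.*

This is a version of the criterion of Guo et al. (2026); see also Akbas and Sra (2026). For completeness, Appendix A.1 proves it by the argument of Karingula and Lovett (2026). Our task is to construct $Z$.

**Lemma 2 (Noise That Stays Bounded under Transport).** *Let $\sigma>0$, $\Gamma\ge1$ and $\gamma\ge0$. Let $Q_0\in\mathbb R^{\Omega\times d}$ have operator norm at most one and rows of Euclidean norm at most $\sigma$. For $1\le\ell\le m$, let $Q_\ell\in\mathbb R^{\Omega\times\Omega}$ be doubly substochastic with entries at most $\Gamma2^{\gamma\ell}\sigma^2$. Then there is an admissible $Z$ with*
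$$
\mathbb P\big(\|Q_m\cdots Q_1Q_0Z\|_\infty>h\sigma\big)\le|\Omega|\,8^{-m},\qquad h=2+\sqrt{2\log(2^{2\gamma+7}\Gamma)}.
$$

Appendix A.2 contains the proof. The threshold $h$ depends on neither $m$ nor $|\Omega|$, whereas the maximum of transported Gaussian noise can grow with the domain. We penalize large values after each stage of transport. The Brascamp–Lieb inequality converts the penalty at one stage into a variance bound for the next. The exceedance probabilities then obey a quadratic recursion, modeled on the level-set iteration of De Giorgi (1957).

**Theorem 1 (Implementation Bound).** *Assume (1), (Tr1) and (Tr2). For any $\tau>0$ and $k\in\mathbb Z$, put*
$$
\delta_k=\int_{2^k\tau}^{2^{k+1}\tau}w(t)\kappa(t)\,dt,\qquad\rho_k=\min\Big\{R,\ \log\frac e{\kappa(2^k\tau)}\Big\}.
$$
*Then, with a constant depending only on $\gamma$,*
$$
\mathrm{Gap}(B)\lesssim\Big\{\sum_{k\in\mathbb Z}(\delta_k^2\rho_k)^{1/3}\Big\}^{3/2}.
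$$

Appendix A.3 contains the proof. It applies Lemma 2 to ever shorter time intervals that accumulate at the moment of arrival. With one dominant age, the bound is sharp.

**Theorem 2 (The Price of Indivisibility).** *Fix $R\ge1$ and functions $\kappa,w$ satisfying the conditions on them in (Tr2)–(Tr3). Put $\rho=\min\{R,\log eV\}$. The following hold with constants depending only on $\gamma,\beta,M$.*

*(a) For all $n$, $J$ and $\Omega$, every map (1) satisfying (Tr1)–(Tr2) has*
$$
\mathrm{Gap}(B)\lesssim\delta\sqrt\rho .
$$

*(b) There is such a map for which, under every plan $a$, two coordinates of $B(a-\frac12\mathbf 1)$ differ by $\gtrsim\delta\sqrt\rho$. In particular, $\mathrm{Gap}(B)\gtrsim\delta\sqrt\rho$.*

Appendix A.4 contains the proof. In the lower bound, each scenario divides the same cells into two well-mixed airsheds in a different way. We now return to fairness.

**Theorem 3 (Fair Plans).** *Assume (M1), and let $D>0$ be an upper bound on $\mathrm{Gap}(B)$. For each policy $\pi$ there is a plan $a(\pi)$, depending only on $\pi$, $B$ and $c$, that costs no more than $\pi$ and agrees with it wherever $\pi_j\in\{0,1\}$. These plans have the following properties.*

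*(a) All subgroups. For every nonempty $G\subseteq[n]$,*
$$
|W_G(a(\pi))-W_G(\pi)|\le LD .
$$
*Thus the disparity between any two subgroups changes by at most $2LD$.*

*(b) Efficiency. Suppose that the $\mu_i$ are affine and that $\pi$ is Pareto optimal among feasible policies for some family of subgroups. Then $a(\pi)$ is exactly Pareto optimal for that family among all policies costing no more than $a(\pi)$.*

*(c) Regret. Let $W(\pi)$ list the welfares of any family of subgroups, and let $\Psi$ be 1-Lipschitz in the maximum norm. Let $\widehat W$ be any estimator, and let $\hat\pi$ minimize $\Psi(\widehat W(\pi))$ over a class $\Pi$ of feasible policies. Then*
$$
\Psi(W(a(\hat\pi)))-\inf_{\pi\in\Pi}\Psi(W(\pi))\le2\sup_{\pi\in\Pi}\|\widehat W(\pi)-W(\pi)\|_\infty+LD .
$$

*(d) Proportional fairness. There is a feasible $\pi$ whose plan $a=a(\pi)$ satisfies*
$$
\frac1n\sum_{i=1}^n\frac{(B\pi')_i}{(Ba)_i+D}\le1\qquad\text{for every feasible }\pi'.
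$$

These are short consequences of the definition of the gap, proved in Appendix A.5. Their strength comes from the value $D\asymp\delta\sqrt\rho$ supplied by Theorem 2.

Existing scrubbers are retained, so the theorem covers both the clean-slate and the augmentation analyses of Kim et al. (2026). In (c), $\Psi$ can be the welfare of the worst-off group or half the largest disparity. In the dense regime $\delta=O(1/J)$ with bounded $R$ and $L$, implementation adds $O(1/J)$ to the regret, while independent randomization can add order $J^{-1/2}$.

Part (d) is a form of the core criterion of Fain et al. (2018), and it needs no outcome data. It implies that no feasible policy can give every member of a share $\theta$ of the communities more than $((Ba)_i+D)/\theta$.

## 4 Fair, Cost-Effective Plans under Advection and Diffusion

Let $\Omega=[N_1]\times[N_2]\times[N_3]$. In each scenario, let concentrations evolve by $\dot u=\mathcal L_tu$, where $\mathcal L_t$ is piecewise continuous in time. Assume that $\mathcal L_t$ has nonnegative off-diagonal entries, nonpositive row and column sums, and entries at least $\nu>0$ between adjacent cells.

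These conditions cover diffusion at rate at least $\nu$, deposition, and upwind advection by any divergence-free wind. The speed and regularity of the wind are unrestricted. Put $v(\ell)=\prod_{i=1}^3\min\{\ell,N_i\}$.

**Proposition 4.1 (Arbitrary Winds).** *This model satisfies (Tr1) and the dilution bound in (Tr2), with $\gamma=3/2$ and*
$$
\kappa(t)=\min\big\{1,\ C_0/v(\sqrt{1+\nu t})\big\}
$$
*for an absolute constant $C_0\ge1$. Moreover:*

*(a) Secondary particles. Let $w(t)=w_0\int_0^te^{-k_1s-k_2(t-s)}ds$, where $k_1,k_2>0$ are the loss rates of the precursor and the particles. Put $\tau=1/\min\{k_1,k_2\}$. Then*
$$
\mathrm{Gap}(B)\lesssim\delta\sqrt{\min\{R,\log(2+\nu\tau)\}},
$$
*with a constant depending only on $k_1/k_2$.*

*(b) Primary particles in a deep domain. Let $w(t)=w_0e^{-kt}$ with $1\le\nu/k\le\min_iN_i^2$. Then $\mathrm{Gap}(B)\lesssim\delta$ for every $R$, with an absolute constant.*

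Appendix A.6 contains the proof. The dilution bound follows the argument of Nash (1958), whose insensitivity to divergence-free drift is well known.

Part (a) is the first-order model of sulfate formation from sulfur dioxide, which is the pathway that scrubbers act on. It allows a boundary layer of any depth. Under any steady wind, every fractional scrubber policy can therefore be built within its own budget, with an error of $O(\delta)$ in each community. The constant does not change as the country grows, plants are added, or the grid is refined.

## 5 Discussion

Non-separability suggests that an indivisible decision should be hard to make fair to thousands of communities. For general interference maps this is so. Under (Tr1)–(Tr3), the numbers of communities and plants drop out, and the worst case is governed by the single-plant bound, the plume volume and the number of weather scenarios.

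Several limitations remain.

- The constants are large and the construction is not efficient. For applications, the Gram–Schmidt walk (Bansal et al., 2018) is the natural substitute, at the cost of a factor $\sqrt{\log n}$.
- The map is assumed known and the chemistry linear. Theorem 3 transfers statistical guarantees to a plan, but it does not identify or estimate the outcome model.
- The lower bound is for the class (Tr1)–(Tr3). We do not claim that nearest-neighbor grid models attain its weather factor.
- A primary pollutant in a thin layer has no dominant age. There Theorem 1 loses the square root of the logarithm of the lifetime even when $R=1$, and we have not determined the exact order.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Claim.** Equip $\mathbb R^d\times\{0,1\}^k$ with the product of Lebesgue and counting measure. Let $g$ be a probability density on it, with mean $\bar g$, that vanishes outside a compact convex set $\mathcal K\subset\mathbb R^{d+k}$. Suppose that $v_1,\dots,v_J\in\mathbb R^d\times\{0\}^k$ satisfy $\|g(\cdot+6v_j)-g\|_1\le2/3$. Then $\bar g+\sum_j\epsilon_jv_j\in\mathcal K$ for some signs.

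We use induction on $J$, for all $k$ at once. The case $J=0$ is convexity. For the inductive step, put $v=v_J$ and define
$$
g'(x,0)=\tfrac12\max\{g(x+3v),g(x-3v)\},\qquad g'(x,1)=\tfrac12\min\{g(x+3v),g(x-3v)\}.
$$
This is a probability density with mean $(\bar g,\theta)$, where
$$
\theta=\tfrac12-\tfrac14\|g(\cdot+6v)-g\|_1\ge\tfrac13 .
$$
Sorting two numbers is a contraction in $\ell_1$. Hence $g'$ satisfies the shift hypothesis for $(v_j,0)$, $j<J$.

Let $\mathcal K'$ consist of the pairs $(x,t)$ with $t\in[0,1]$ such that, for some $|b|\le1-t$, both points $x+3(b\pm t)v$ lie in $\mathcal K$. This set is compact and convex. The density $g'$ vanishes outside it: take $b=\pm1$ when $t=0$, and $b=0$ when $t=1$.

By induction, $(x,\theta)\in\mathcal K'$ for some $x=\bar g+\sum_{j<J}\epsilon_jv_j$. Let $b$ be a corresponding witness. If $b\ge0$, then
$$
3(b-\theta)\le3-6\theta\le1\le3(b+\theta),
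$$
so $x+v\in\mathcal K$. If $b\le0$, the same reasoning gives $x-v\in\mathcal K$. This proves the claim.

**Conclusion.** Intersect $\mathcal K$ with a large centered ball so that it is compact and has probability at least $0.98$. Let $f$ be the density of $Z$, and let $g$ be its conditional density on this set. Then $\bar g=0$ and $\|g-f\|_1\le0.04$. By Cauchy–Schwarz,
$$
\|f(\cdot+y)-f\|_1\le\int|\langle\nabla f,y\rangle|\le\sqrt2\,\|y\|_2 .
$$
With $v_j=y_j/18$, we get $\|g(\cdot+6v_j)-g\|_1\le\sqrt2/3+0.08<2/3$. The claim applies. ∎

### A.2 Proof of Lemma 2

**1. The density.** Put $T_\ell=Q_\ell\cdots Q_0$ and $u_\ell=T_\ell z/\sigma$. Each $T_\ell$ has operator norm at most one. Its rows are nonnegative combinations of rows of $Q_0$ with total weight at most one, so they have norm at most $\sigma$. Thus each $u_\ell(x)$ is a linear function of $z$ with gradient of norm at most one.

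Set $b=2^{\gamma+3}$ and
$$
p_\ell=\Gamma^{-1}b^{-\ell-2},\qquad\lambda_\ell=\frac{2^{-\ell-1}}{p_\ell},\qquad h_0=\sqrt{2\log(2/p_0)},\qquad h_{\ell+1}=h_\ell+2^{-\ell}.
$$
Then $h_\ell<h_0+2=h$ for all $\ell$. Let $Z$ have density proportional to $e^{-U}$, where
$$
U(z)=\frac12\|z\|_2^2+\frac{\sigma^2}2\sum_{\ell=0}^{m-1}\lambda_\ell\sum_{x\in\Omega}\big(|u_\ell(x)|-h_\ell\big)_+^2 .
$$
The function $U$ is even and convex, and its gradient is Lipschitz. Let $E_\ell(z)$ be the diagonal matrix with entries $\mathbf 1\{|u_\ell(x)|>h_\ell\}$. Outside finitely many hyperplanes,
$$
\nabla^2U=I+\sum_{\ell=0}^{m-1}\lambda_\ell T_\ell^\top E_\ell T_\ell. \tag{2}
$$
All probabilities below refer to this one distribution.

**2. A variance inequality.** Theorem 4.1 of Brascamp and Lieb (1976) states that, for a density proportional to $e^{-U}$ with $U$ smooth and $\nabla^2U$ positive definite,
$$
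\operatorname{Var}F\le\mathbb E\big\langle\nabla F,(\nabla^2U)^{-1}\nabla F\big\rangle. \tag{3}
$$
It extends to our $U$ and to Lipschitz $F$ by mollification. Indeed, the mollified Hessians are at least $I$ and converge almost everywhere, and the densities have a common Gaussian majorant. The same holds after adding a linear function to $U$.

Apply (3) to $u_\ell(x)$ under each exponential tilt. The function $\theta\mapsto\log\mathbb Ee^{\theta u_\ell(x)}$ then has second derivative at most one. Since $\mathbb Eu_\ell(x)=0$,
$$
\mathbb Eu_\ell(x)^2\le1,\qquad\mathbb P(|u_\ell(x)|>t)\le2e^{-t^2/2}. \tag{4}
$$

**3. The iteration.** We show that
$$
\mathbb P(|u_\ell(x)|>h_\ell)\le p_\ell\qquad\text{for all }x\in\Omega\text{ and }0\le\ell\le m. \tag{5}
$$
For $\ell=0$ this follows from (4). Assume it for some $\ell<m$. Fix $x$, let $g$ be row $x$ of $Q_{\ell+1}$, and put
$$
F=\sum_yg_y\big(|u_\ell(y)|-h_\ell\big)_+ .
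$$
Since $g\ge0$ and $\sum_yg_y\le1$, we have $|u_{\ell+1}(x)|\le h_\ell+F$. Cauchy–Schwarz, (4) and the induction hypothesis give
$$
\mathbb EF\le\sqrt{p_\ell}\le2^{-\ell-1}.
$$

The gradient of $F$ involves only the cells at which the level-$\ell$ penalty is active. For almost every $z$ and every vector $\xi$, Cauchy–Schwarz and (2) therefore give
$$
\langle\nabla F,\xi\rangle^2\le\sigma^{-2}\|E_\ell g\|_2^2\,\|E_\ell T_\ell\xi\|_2^2\le\frac{\|E_\ell g\|_2^2}{\sigma^2\lambda_\ell}\;\xi^\top\nabla^2U\,\xi .
$$
Taking $\xi=(\nabla^2U)^{-1}\nabla F$ shows that the integrand in (3) is at most $\|E_\ell g\|_2^2/(\sigma^2\lambda_\ell)$. Also $\|g\|_2^2\le\|g\|_\infty\le\Gamma2^{\gamma(\ell+1)}\sigma^2$. Using the induction hypothesis again,
$$
\operatorname{Var}F\le\frac{p_\ell\|g\|_2^2}{\sigma^2\lambda_\ell}\le\Gamma2^{(\gamma+1)(\ell+1)}p_\ell^2 .
$$
By Chebyshev's inequality,
$$
\mathbb P(|u_{\ell+1}(x)|>h_{\ell+1})\le\mathbb P(F>2^{-\ell})\le4^{\ell+1}\operatorname{Var}F\le\Gamma b^{\ell+1}p_\ell^2=p_{\ell+1}.
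$$
This proves (5). A union bound at level $m$, with $p_m\le8^{-m}$, gives the stated probability bound.

**4. Admissibility.** By integration by parts, the Fisher information matrix is $\mathbb E[\nabla U\nabla U^\top]=\mathbb E\nabla^2U$. By (5), $\mathbb EE_\ell\preceq p_\ell I$. Hence
$$
\mathbb E\nabla^2U\preceq\Big(1+\sum_\ell\lambda_\ell p_\ell\Big)I\preceq2I .
$$
∎

### A.3 Proof of Theorem 1

The matrix $\Lambda$ contracts the maximum norm, so we may omit it. Discard scenarios with $\omega_r=0$ and age bands with $\delta_k=0$. For now, retain only finitely many bands.

**1. Factorizing an age band.** Fix $k$ and put
$$
s=2^{k-2}\tau,\qquad\sigma^2=\kappa(s),\qquad\bar w=\int_{4s}^{8s}w(t)\,dt .
$$
By (Tr2), $\kappa(s)\le8^\gamma\kappa(t)$ on $[4s,8s]$, so $\sigma^2\bar w\le8^\gamma\delta_k$. Define
$$
y_j^r=\frac1{\sigma\bar w}\int_{4s}^{8s}w(t)\,P^r_{2s,t}\,q_j^r(t)\,dt .
$$
The vector $P^r_{2s,t}q^r_j(t)$ has $\ell_1$ norm at most one and entries at most $\sigma^2$. Hence $\|y_j^r\|_2\le1$. By (Tr1), this band contributes
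$$
\sigma\bar w\sum_r\omega_rP^r_{0,2s}\,y_j^r \tag{6}
$$
to $B_j$.

Call a matrix $T$ a *piece of size $\Delta$* if, for every $\eta>0$, some admissible $Z$ has $\mathbb P(\|TZ\|_\infty>\Delta)\le\eta$. We express (6) through pieces in two ways.

*Scenarios separately.* For any $m$, we have $P^r_{0,2s}=Q_m\cdots Q_0$ with
$$
Q_0=P^r_{s,2s},\qquad Q_\ell=P^r_{s/2^\ell,\,s/2^{\ell-1}}\quad(1\le\ell<m),\qquad Q_m=P^r_{0,\,s/2^{m-1}} .
$$
The rows of $Q_0$ have Euclidean norm at most $\sigma$. The entries of $Q_\ell$ are at most $\kappa(s/2^\ell)\le2^{\gamma\ell}\sigma^2$. Lemma 2 applies with $\Gamma=1$ and arbitrarily large $m$. Thus $\sigma\bar w\,\omega_rP^r_{0,2s}$ is a piece of size $\lesssim\omega_r\delta_k$. By concavity, the $2/3$ powers of these sizes sum to $\lesssim(\delta_k^2R)^{1/3}$.

*Scenarios together.* Let
$$
Q_0=\big[\sqrt{\omega_1}P^1_{0,2s}\ \ \cdots\ \ \sqrt{\omega_R}P^R_{0,2s}\big],\qquad y_j=(\sqrt{\omega_r}\,y_j^r)_r .
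$$
Then (6) equals $\sigma\bar wQ_0y_j$, and $\|y_j\|_2\le1$. Moreover $Q_0Q_0^\top\preceq I$, and the rows of $Q_0$ have norm at most $\sigma$. Apply Lemma 2 with $Q_1=\dots=Q_m=I$ and $\Gamma=\sigma^{-2}$. Since $\sigma^2\ge\kappa(2^k\tau)$, the matrix $\sigma\bar wQ_0$ is a single piece of size $\lesssim\delta_k\sqrt{\log(e/\kappa(2^k\tau))}$.

**2. One choice of signs for all bands.** Use the better representation for each band. The retained part of $B_j$ is then a finite sum $\sum_\alpha T_\alpha y_{\alpha j}$, where $\|y_{\alpha j}\|_2\le1$ and $T_\alpha$ is a piece of size $\Delta_\alpha>0$. The sizes satisfy
$$
S:=\sum_\alpha\Delta_\alpha^{2/3}\lesssim\sum_k(\delta_k^2\rho_k)^{1/3}.
$$
Choose independent admissible vectors $Z_\alpha$ so that $(Z_\alpha)_\alpha$ lies in
$$
\mathcal K=\{(z_\alpha)_\alpha:\ \|T_\alpha z_\alpha\|_\infty\le\Delta_\alpha\text{ for all }\alpha\}
$$
with probability at least $0.99$. Put $\theta_\alpha=\Delta_\alpha^{1/3}/\sqrt S$, so that $\sum_\alpha\theta_\alpha^2=1$. Lemma 1, applied to the vectors $(\theta_\alpha y_{\alpha j})_\alpha$, gives signs with
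$$
\Big\|\sum_j\epsilon_j\sum_\alpha T_\alpha y_{\alpha j}\Big\|_\infty\le18\sum_\alpha\frac{\Delta_\alpha}{\theta_\alpha}=18S^{3/2}.
$$

The omitted bands contribute at most $J$ times the sum of their $\delta_k$, which tends to zero as more bands are retained. There are finitely many sign vectors, so we may pass to the limit. We obtain $\|\sum_j\epsilon_jB_j\|_\infty\le D$, where $D$ is a constant depending on $\gamma$ times the expression in the theorem. The same $D$ works for every subset of the plants.

**3. From signs to plans.** We use the rounding argument of Lovász et al. (1986). Suppose first that the coordinates of $\pi$ are multiples of $2^{-m}$. For $\ell=m,\dots,1$, take the coordinates that are odd multiples of $2^{-\ell}$ and choose signs $\epsilon$ for them by Step 2. Add either $2^{-\ell}\epsilon$ or $-2^{-\ell}\epsilon$ according to a fair coin.

Each step preserves the mean, stays in $[0,1]^J$, and makes all coordinates multiples of $2^{-\ell+1}$. The result is a random plan $A$ with $\mathbb EA=\pi$ and
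$$
\|B(A-\pi)\|_\infty\le D\sum_{\ell\ge1}2^{-\ell}=D .
$$
For general $\pi$, take dyadic approximations and a convergent subsequence of their laws on the finite set $\{0,1\}^J$. Both properties pass to the limit. ∎

### A.4 Proof of Theorem 2

**Part (a).** Assumption (Tr3) gives $\delta_k\le M\delta\,2^{-\beta(|k|-1)}$. Assumption (Tr2) gives $1/\kappa(2^k\tau)\le2^{\gamma|k|}V$, so $\rho_k\le(1+\gamma|k|)\rho$. The series in Theorem 1 is therefore $\lesssim(\delta^2\rho)^{1/3}$.

**Part (b).**

*1. The model.* Put $m=\min\{R,1+\lfloor\log_2V\rfloor\}$, so that $m\ge\rho/2$ and $2^{m-1}\le V$. Let $\Omega$ consist of $\lceil V/2^{m-1}\rceil$ copies of $\{\pm1\}^m$, and let each cell be a community. Each coordinate divides $\Omega$ into two halves of a common size $N\in[V,2V]$.

For $r\le m$, let $\Theta_r$ be the matrix that averages within the two halves defined by coordinate $r$. Set
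$$
P^r_{s,t}=e^{-\gamma(t-s)/\tau}\,\Theta_r,\qquad\omega_r=1/m .
$$
Any further scenarios receive weight zero. Since $\Theta_r^2=\Theta_r$, (Tr1) holds.

After elapsed time $t$, the entries are at most $e^{-\gamma t/\tau}\kappa(\tau)$, which is at most $\kappa(t)$. For $t\le\tau$ this follows from monotonicity. For $t>\tau$ it follows from $\kappa(t)\ge(\tau/t)^\gamma\kappa(\tau)$. So (Tr2) holds.

Let plant $j$ emit at unit rate in a cell with label $\zeta_j\in\{\pm1\}^m$. For a community with label $x$,
$$
B_{xj}=\frac{\delta'}2\Big(1+\frac{\langle x,\zeta_j\rangle}m\Big),\qquad\delta'=\frac1N\int_0^\infty w(t)e^{-\gamma t/\tau}dt .
$$
By (Tr3), there is $K\ge1$, depending only on $\beta$ and $M$, such that $[\tau/K,K\tau]$ carries at least half of $\int w\kappa$. On this interval $\kappa\le K^\gamma/V$. Hence $\delta'\ge\delta e^{-\gamma K}/(4K^\gamma)\gtrsim\delta$.

*2. Placing the plants.* We choose $J$ and the labels so that
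$$
\Big\|\sum_j\epsilon_j\zeta_j\Big\|_1\ge\frac{m^{3/2}}{256}\qquad\text{for all signs }\epsilon. \tag{7}
$$
If $m<32$, one plant suffices. Otherwise take $J=\lfloor m/32\rfloor\ge m/64$ independent uniform labels.

Fix $\epsilon$. The coordinates of the sum are independent, with second moment $J$ and fourth moment at most $3J^2$. By the Paley–Zygmund inequality, each has absolute value at least $\sqrt J/2$ with probability at least $3/16$. By Hoeffding's inequality, the probability that fewer than $m/16$ coordinates do so is at most $e^{-m/32}$. Since $2^Je^{-m/32}<1$, some choice of labels satisfies (7).

*3. Conclusion.* For a plan $a$, write $a-\frac12\mathbf 1=\epsilon/2$, and let $x\in\{\pm1\}^m$ match the signs of $\sum_j\epsilon_j\zeta_j$. The errors at communities $x$ and $-x$ differ by
$$
\frac{\delta'}{2m}\Big\|\sum_j\epsilon_j\zeta_j\Big\|_1\ge\frac{\delta'\sqrt m}{512}\gtrsim\delta\sqrt\rho .
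$$
∎

### A.5 Proof of Theorem 3

Take the random plan $A$ of Definition 3.2. Since $\mathbb Ec^\top A=c^\top\pi$, some plan $a=a(\pi)$ in its support costs no more than $\pi$. Since $\mathbb EA=\pi$, this plan agrees with $\pi$ at every integral coordinate of $\pi$. It also satisfies $\|B(a-\pi)\|_\infty\le D$.

**(a)** Apply (M1) in each community and average over $G$.

**(b)** Suppose that a policy $\pi'$ costs no more than $a$ and Pareto dominates it. For small $\eta>0$, the vector $\pi+\eta(\pi'-a)$ lies in $[0,1]^J$, because $a$ agrees with $\pi$ at the integral coordinates. It is feasible, and by linearity it dominates $\pi$. This is a contradiction.

**(c)** Write $e$ for the supremum in the statement. For every $\pi\in\Pi$, part (a) gives
$$
\Psi(W(a(\hat\pi)))\le\Psi(\widehat W(\hat\pi))+e+LD\le\Psi(\widehat W(\pi))+e+LD\le\Psi(W(\pi))+2e+LD .
$$

**(d)** Let $I$ be the set of communities with positive exposure under some feasible policy. The others contribute zero to the sum. Let $\pi$ maximize $\sum_{i\in I}\log(B\pi)_i$ over feasible policies; the maximum is finite by convexity of the feasible set. The first-order condition gives
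$$
\sum_{i\in I}\frac{(B\pi')_i}{(B\pi)_i}\le|I|\le n
$$
for every feasible $\pi'$. Now use $(Ba)_i+D\ge(B\pi)_i$. ∎

### A.6 Proof of Proposition 4.1

**Conservation and dilution.** The sign conditions on $\mathcal L_t$ make the solution operators doubly substochastic, so (Tr1) holds. They also give
$$
-\langle u,\mathcal L_tu\rangle\ge\frac12\sum_{x\ne y}\mathcal L_t(x,y)(u_x-u_y)^2\ge\nu\,\mathcal E(u),
$$
where $\mathcal E(u)$ sums $(u_x-u_y)^2$ over unordered adjacent pairs.

For an integer $\ell\ge1$, partition $\Omega$ into boxes whose $i$th side lies between $\min\{\ell,N_i\}$ and $2\ell$. A path on $N\ge2$ vertices has spectral gap $4\sin^2(\pi/2N)\ge4/N^2$. Each box therefore has Poincaré constant at most $\ell^2$, and
$$
\|u\|_2^2\le\ell^2\mathcal E(u)+\frac{\|u\|_1^2}{v(\ell)} .
$$
For a solution started from a unit point mass, $\phi(t)=\|u_t\|_2^2$ is nonincreasing and satisfies
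$$
\phi'\le-2\nu\ell^{-2}\big(\phi-1/v(\ell)\big).
$$

Take $\ell=2^k$. If $\phi\le2/v(\ell/2)\le16/v(\ell)$ at some time, then $\phi\le2/v(\ell)$ after a further time $2\ell^2/\nu$, because $e^{-4}<1/16$. Starting from $\phi(0)=1$ and iterating gives $\phi(t)\lesssim1/v(\sqrt{1+\nu t})$.

The transposed, time-reversed equation satisfies the same hypotheses. Splitting a time interval at its midpoint and applying Cauchy–Schwarz gives the entry bound $\kappa$. From its formula, $\kappa$ is nonincreasing and $t^{3/2}\kappa(t)$ is nondecreasing.

**Part (a).** We have $w_0te^{-t\max\{k_1,k_2\}}\le w(t)\le w_0te^{-t/\tau}$. Integrating over $[0,\tau]$ gives $\delta\gtrsim w_0\tau^2\kappa(\tau)$, with a constant depending only on $k_1/k_2$. With $x=t/\tau$,
$$
t\,w(t)\kappa(t)\le w_0\tau^2\kappa(\tau)\,x^2e^{-x}\max\{1,x^{-3/2}\}\lesssim\delta\min\{x,1/x\}^{1/2}.
$$
Thus (Tr3) holds with $\beta=1/2$. Since $V\le(1+\nu\tau)^{3/2}$, Theorem 2(a) gives the result.

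**Part (b).** Take $\tau=1/\nu$, $x=t/\tau$ and $N=\min_iN_i$. Then $V\le2^{3/2}$, and $\delta\gtrsim w_0\tau$ because $k\tau\le1$. For $x\le1$ we have $t\,w(t)\kappa(t)\le w_0\tau x$. For $x\ge1$,
$$
t\,w(t)\kappa(t)\lesssim w_0\tau\,x\big(x^{-3/2}+N^{-3}\big)e^{-x/N^2}\lesssim w_0\tau\,x^{-1/2}.
$$
So (Tr3) holds with $\beta=1/2$ and an absolute $M$. The factor $\rho$ is bounded for every $R$, and Theorem 2(a) applies. ∎
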